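# Threshold Rules for Optimal Multiple Stopping of Linear Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carmona and Dayanik reduced the perpetual multiple-stopping problem for a linear diffusion with a constant refraction period to a sequence of concave-majorant constructions. We sharpen their solution for diffusions with continuous coefficients and inaccessible boundaries, under their growth condition on the reward. Suppose the reward vanishes below some level and, above it, is a positive concave function of the increasing fundamental solution $\psi$. Then the whole sequence reduces to one discrete-time stopping problem for an explicit companion diffusion, and every exercise region is a half-line. If the lower boundary is natural and the price is nondegenerate there, this condition is sharp: calls have optimal thresholds for all strikes, refraction periods and numbers of rights if and only if the price is concave in $\psi$. For general rewards whose single-exercise boundaries are smooth and nondegenerate, we find the leading effect of a short refraction period on the value and the boundaries. Finally, the threshold rules stated by Carmona and Dayanik for two mean-reverting models are shown to fail for some contracts with small strikes.

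*Key words:* optimal multiple stopping; linear diffusions; intertwining; swing options

*MSC subject classification:* Primary: 60G40; secondary: 60J60

## 1. Introduction

The holder of a swing option has $n$ exercise rights and must wait at least $\delta$ time units between two exercises. One would like to describe the best policy by $n$ numbers: with $j$ rights left, exercise as soon as it is allowed and the price is at least $x_j$. This paper studies when that description is correct for a diffusion model, and how the numbers can be found.

Our starting point is the main result of Carmona and Dayanik [7, Propositions 5.2 and 5.4]. After a change of variables, the value $V_n$ of $n$ rights is the least nonnegative concave majorant of a function built from $V_{n-1}$, and it is optimal to exercise on the contact set $\Gamma_n$. This leaves the shape of $\Gamma_n$ undetermined. In [7] the shape is examined model by model, and for the two mean-reverting models the case $n\ge2$ is treated by analogy with Brownian and geometric Brownian motion.

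We improve this result in three ways. Throughout, $\psi$ is the increasing fundamental solution, and rewards obey the growth condition (2) below.

1. For rewards that vanish below a level and are positive and concave in $\psi$ above it, no concave majorants are needed. The value and all thresholds come from a single discrete-time stopping problem with horizon $n$, posed for a companion diffusion (Theorem 4.1).

2. For calls on a nondecreasing price $p(X)$, concavity of $p$ in $\psi$ is also necessary for thresholds to be optimal for all strikes, all $\delta$ and all $n$. This requires a natural lower boundary and a nondegeneracy condition there (Theorem 5.1).

3. For a general reward, at smooth and nondegenerate boundaries of the single-exercise problem, the $n$-exercise boundary is displaced by $a_n\sigma\sqrt\delta+o(\sqrt\delta)$. The constants $a_n$ depend on neither the diffusion nor the reward. We also identify the term of order $\delta$ in $V_n$ (Theorem 6.1).

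The necessity argument shows that the conclusions of [7, §§6.3.2 and 6.4.2] need additional hypotheses. For the exponential Ornstein–Uhlenbeck call, whatever the model parameters and $\delta$, the exercise region is disconnected once the strike is small and the rights are numerous. In the logistic model this can happen with two rights. In both models, puts always have thresholds.

The reduction to single stopping problems has been extended to more general rewards by Kobylanski et al. [18] and to random waiting times by Christensen et al. [10]. Results on the shape of the exercise regions have needed more structure. Carmona and Touzi [8] treat the perpetual put on geometric Brownian motion. Leung et al. [20] prove that ordered thresholds are optimal for calls in a class of Lévy models. Their induction uses a Wiener–Hopf transform of the value functions, and it is the closest precursor of our recursion. Christensen and Lempa [11] treat general diffusions, but with exponentially distributed refraction periods, which make resolvent identities available. On a finite horizon, Ano proves that the Black–Scholes put has ordered one-sided boundaries [3]. He obtains the same for Itô diffusions under a single-crossing hypothesis at each exercise level, for which he gives sufficient conditions [4]. Multiple boundaries are known to arise from compulsory exercise (De Angelis and Kitapbayev [14]) and in two-period mean-reverting models (Jaillet et al. [17]). We know of no earlier necessary and sufficient condition for diffusions with a constant refraction period.

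Several of our tools are borrowed. Writing the value of a single stopping problem as an expected supremum is an established method; see Bank and El Karoui [5] and Christensen et al. [12]. Alvarez and Matomäki [2] develop it for linear diffusions and use a concave reward with convex $\psi$ as a sufficient condition, so we claim nothing new for $n=1$. Our companion diffusion is a Darboux transform, and its monotonicity is a form of convexity preservation in local volatility models (see Hobson [15]). The rescaling in §6 is in the spirit of Chernoff's continuity correction [9].

We recall the known solution in §2 and construct the companion diffusion in §3. Sufficiency and necessity of the threshold condition are proved in §§4 and 5. General rewards are treated in §6, and §7 contains the examples.

## 2. Multiple stopping of diffusions: Known results

Let $X$ be the diffusion on $I=(a,b)$ with
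$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t,$$
where $\mu$ and $\sigma>0$ are continuous. Both boundaries are inaccessible, that is, natural or entrance. With scale density $s$ and speed density $\rho=2/(\sigma^2s)$, the generator is $\mathcal Au=(u'/s)'/\rho$.

Fix $\beta>0$. Let $\psi$ and $\varphi$ be the increasing and decreasing fundamental solutions of $\mathcal Au=\beta u$, and let $\tau_y$ be the hitting time of $y$. Then (see [6, Chapter II])
$$\mathbb E_xe^{-\beta\tau_y}=\frac{\psi(x)}{\psi(y)}\quad(x\le y),\qquad \psi(b-)=\varphi(a+)=\infty,\qquad \frac{\psi'}{s}(a+)=0. \tag{1}$$
If $a$ is natural, then also $\psi(a+)=0$. We write $P_tu(x)=e^{-\beta t}\mathbb E_xu(X_t)$, and "excessive" means $\beta$-excessive.

A *reward* is a continuous function $h\ge0$ with
$$\lim_{x\downarrow a}\frac{h(x)}{\varphi(x)}=\lim_{x\uparrow b}\frac{h(x)}{\psi(x)}=0. \tag{2}$$
This is the hypothesis of [7, Corollary 5.1]. For $\delta>0$, let $V_0=0$ and
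$$V_n(x)=\sup\ \mathbb E_x\sum_{i=1}^ne^{-\beta\tau_i}h(X_{\tau_i}).$$
The supremum is over stopping times with $\tau_{i+1}\ge\tau_i+\delta$, and a right that is never used pays nothing. Put
$$g_n=P_\delta V_n,\qquad h_n=h+g_{n-1},\qquad \Gamma_n=\{V_n=h_n\}.$$

**Proposition 2.1** ([7, §§4–5], [13]). *The functions $V_n$ and $g_n$ are finite, continuous and excessive. The function $V_n$ is the least excessive majorant of $h_n$, and*
$$V_n(x)=\sup_\tau\mathbb E_xe^{-\beta\tau}h_n(X_\tau). \tag{3}$$
*Moreover, $V_n/\varphi$ is a concave function of $\psi/\varphi$, and it is affine on each component of $I\setminus\Gamma_n$. The entry time of $\Gamma_n$ attains (3). With $j$ rights left, it is optimal to exercise at the first permitted time at which $X\in\Gamma_j$.*

In [7] the boundaries are natural, but entrance boundaries cause no change. The reduction to (3) is proved there for standard Markov processes, and the concavity statements are local. For optimality of the entry time one needs $V_n(y)\,\mathbb E_xe^{-\beta\tau_y}\to0$ as $y$ tends to either boundary. This follows from (1), because (2) gives $V_n\le nV_1\le n(C_\varepsilon+\varepsilon\psi+\varepsilon\varphi)$ for every $\varepsilon>0$. See [19] for single stopping with general boundaries.

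The function $V_1+g_{n-1}$ is an excessive majorant of $h_n$, and $V_n\ge V_{n-1}$. Hence
$$V_n\le V_1+g_{n-1},\qquad V_n\le\sum_{j<n}P_{j\delta}V_1,\qquad 0\le V_n-P_\delta V_n\le V_1,\qquad \Gamma_1\subseteq\Gamma_n. \tag{4}$$
The inclusion is also in [10, Corollary 4.4].

We say that the $n$-right problem *has a threshold* if, for some $y\in[a,b)$, the entry time of $[y,b)\cap I$ attains (3) for every $x$. In that case $V_n=h_n$ on $[y,b)\cap I$, and $V_n$ is a multiple of $\psi$ on $(a,y]$.

## 3. A companion diffusion

Define the Markov kernel
$$\Lambda f(x)=\psi(x)\int_x^bf(y)\frac{\psi'(y)}{\psi(y)^2}\,dy .$$
By (1), $\Lambda(x,\cdot)$ is the law of the maximum of $X$ up to an independent exponential time of rate $\beta$. Put $q=\psi'/s$, so that $q'=\beta\psi\rho$.

The *companion diffusion* $\widehat X$ is the regular diffusion on $I$ with scale and speed densities
$$\widehat s=\frac{\psi^2\rho}{q^2},\qquad \widehat\rho=\frac{q\psi'}{\psi^2}. \tag{5}$$
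If $b$ is a regular boundary for this pair, we make it instantaneously reflecting. At any other endpoint that it reaches, the process is killed. We shall see that no killing occurs. When $\sigma$ is $C^1$, (5) says that, inside $I$,
$$d\widehat X_t=\Big(\mu+\sigma^2\frac{v'}{v}\Big)(\widehat X_t)\,dt+\sigma(\widehat X_t)\,dB_t,\qquad v=\frac{\sigma\psi'}{\psi}. \tag{6}$$
The companion does not depend on $h$, $n$ or $\delta$. Let $Q_tf(x)=e^{-\beta t}\mathbb E_xf(\widehat X_t)$, where $f$ is extended by zero outside $I$.

**Proposition 3.1.** *The process $\widehat X$ has infinite lifetime. For every Borel $f\ge0$ and $t\ge0$,*
$$P_t\Lambda f=\Lambda Q_tf. \tag{7}$$

*Proof.* Let $f\ge0$ be continuous with compact support in $I$, and let $\lambda>0$. Put
$$w(x)=\int_0^\infty e^{-\lambda t}\,\mathbb E_xf(\widehat X_t)\,dt,\qquad \eta=\frac{w'}{\widehat s},\qquad u=\Lambda w .$$
The functions $w$ and $u$ are bounded, $w$ and $\eta$ are $C^1$, and $\eta'=(\lambda w-f)\widehat\rho$.

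We first check that $\eta/q\to0$ at $b$. Take $c$ to the right of the support of $f$. On $[c,b)$, $w$ equals $w(c)$ times the Laplace transform of the hitting time of $c$, so it is nonincreasing. There $\eta\le0$ and $\eta'\ge0$, so $\eta(b-)$ is finite. This settles the case $q(b-)=\infty$. If $q(b-)<\infty$, then $\int^b\widehat\rho<\infty$, and $\eta(b-)=0$ for one of two reasons. Either $\int^b\widehat s=\infty$, and we use the boundedness of $w$; or $b$ is regular, and we use the reflecting boundary condition.

Differentiating $u=\Lambda w$ gives $u'=\psi'(u-w)/\psi$. Therefore $u$ is $C^2$,
$$\Big(\frac{u-w}{\psi}\Big)'=-\frac{w'}{\psi},\qquad\text{and}\qquad \frac{\mathcal Au}{\psi}=\frac1{\psi\rho}\Big(q\,\frac{u-w}{\psi}\Big)'=\beta\,\frac{u-w}{\psi}-\frac{\eta}{q}.$$
The last expression tends to zero at $b$. Since $\eta q'/q^2=\beta w'/\psi$, its derivative is
$$-\frac{\eta'}{q}=-(\lambda w-f)\frac{\psi'}{\psi^2}.$$
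Integrating from $x$ to $b$ yields $\mathcal Au=\lambda u-\Lambda f$. By Itô's formula,
$$\Lambda w(x)=u(x)=\int_0^\infty e^{-\lambda t}\,\mathbb E_x\Lambda f(X_t)\,dt .$$
Uniqueness of Laplace transforms and right-continuity in $t$ give (7) for this $f$. For fixed $x$ and $t$, both sides of (7) are integrals of $f$ against finite measures on $I$. Hence (7) holds for all Borel $f\ge0$.

Taking $f=1$ shows that the lifetime is infinite from almost every starting point. From such a point every other point is hit with positive probability, so the lifetime is infinite from all points. ∎

Like every regular diffusion, $\widehat X$ has a positive, jointly continuous transition density with respect to its speed measure; see [16, §4.11] and [6, Chapter II].

**Lemma 3.1.** *Let $f\ge0$ be nondecreasing, with $\Lambda f$ finite. Then $\Lambda f$ is continuous and excessive, and $Q_\delta f$ is finite, nondecreasing and continuous.*

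*Proof.* Continuity of $\Lambda f$ is clear. Outside a countable set, $f$ is a nonnegative constant plus a mixture of indicators $1_{[y,b)}$. Each $\Lambda1_{[y,b)}=\min\{\psi/\psi(y),1\}$ is excessive, and hence so is $\Lambda f$.

Run two copies of $\widehat X$ independently until they meet, and together afterwards. They remain ordered, so $Q_\delta f$ is nondecreasing. Consequently
$$Q_\delta f\le\Lambda Q_\delta f=P_\delta\Lambda f\le\Lambda f<\infty .$$
By Scheffé's lemma, $Q_\delta(f\wedge M)$ is continuous for every $M$. The remainder $Q_\delta(f-M)^+$ is nondecreasing in $x$ and tends to zero as $M\to\infty$, so it does so locally uniformly. ∎

## 4. Reduction to one discrete-time problem

In this section the reward satisfies the following condition.

**(C)** For some $\xi\in I$, we have $h=0$ on $(a,\xi]$ and $h>0$ on $(\xi,b)$. On $[\xi,b)$ we have $h=U\circ\psi$ with $U$ concave.

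With $h'_+$ denoting the right derivative, set
$$\gamma=h-\frac{\psi h'_+}{\psi'}\quad\text{on }(\xi,b),\qquad \gamma=-\infty\quad\text{on }(a,\xi].$$
Consider the problem
$$f_n(x)=\sup_{N\le n}\ \mathbb E_x\sum_{j=0}^{N-1}e^{-\beta j\delta}\,\gamma(\widehat X_{j\delta}), \tag{8}$$
where $N$ ranges over the stopping times of the chain $(\widehat X_{j\delta})_{j\ge0}$ with values in $\{0,\dots,n\}$. Its dynamic programming equations are
$$f_0=0,\qquad \gamma_n=\gamma+Q_\delta f_{n-1},\qquad f_n=\gamma_n^+ . \tag{9}$$

**Theorem 4.1.** *Let the reward satisfy (2) and (C). For every $\delta>0$ and $n\ge1$,*
$$V_n=\Lambda f_n,\qquad \Gamma_n=[x_n,b),\qquad x_n=\inf\{x>\xi:\gamma_n(x)\ge0\}.$$
*The thresholds satisfy $\xi<x_{n+1}\le x_n<b$. If $h$ is differentiable at $x_n$, then $x_{n+1}<x_n$.*

*Proof.* On $(\xi,b)$ we have $\gamma=U(\psi)-\psi U'_+(\psi)$, which is nondecreasing and right-continuous because $U$ is concave. Also $(h/\psi)'=-\gamma\psi'/\psi^2$ almost everywhere on this interval, so (2) gives
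$$h=\Lambda\gamma\quad\text{on }(\xi,b). \tag{10}$$
In particular, $\gamma>0$ near $b$ and $\Lambda\gamma^+$ is finite.

By induction from (7), (9) and Lemma 3.1, the functions $\gamma_n$ and $f_n$ are nondecreasing, $f_n\ge f_{n-1}$, and
$$\Lambda f_n\le\Lambda\gamma^++P_\delta\Lambda f_{n-1}\le n\Lambda\gamma^+ .$$
On the half-line $\{\gamma>0\}$ we have $f_1>f_0$ and $f_{n+1}-f_n=Q_\delta(f_n-f_{n-1})$. Since the transition density is positive, $f_n>f_{n-1}$ on this half-line for every $n$. It follows that
$$\Lambda f_n>\Lambda f_{n-1}\ \text{ on }I,\qquad \gamma_{n+1}>\gamma_n\ \text{ on }(\xi,b). \tag{11}$$

Assume that $V_{n-1}=\Lambda f_{n-1}$, which is true for $n=1$. By (7), $g_{n-1}=\Lambda Q_\delta f_{n-1}$. Together with (10), this gives
$$\Lambda f_n-h_n=\Lambda\gamma_n^-\quad\text{on }(\xi,b).$$
The right-hand side is nonnegative and vanishes exactly when $x\ge x_n$. On $(a,\xi]$, by (11),
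$$\Lambda f_n>V_{n-1}\ge g_{n-1}=h_n .$$
Continuity at $\xi$ forces $x_n>\xi$. Thus $\Lambda f_n$ is an excessive majorant of $h_n$ with contact set $[x_n,b)$. Hence $V_n\le\Lambda f_n$, with equality on $[x_n,b)$. As $f_n$ vanishes below $x_n$, for $x<x_n$ we have
$$\Lambda f_n(x)=\frac{\psi(x)}{\psi(x_n)}\,h_n(x_n)\le V_n(x).$$
This completes the induction.

The inequality $x_{n+1}\le x_n$ follows from (11). If $h$ is differentiable at $x_n$, then $\gamma$ is continuous there, and so is $\gamma_{n+1}$ by Lemma 3.1. Since $\gamma_{n+1}(x_n)>\gamma_n(x_n)\ge0$, we get $x_{n+1}<x_n$. ∎

A call $(x-K)^+$ satisfies (C) if $\psi$ is convex on $[K,b)$. Replacing $X$ by $-X$ gives the corresponding theorem for lower half-lines, which covers the put $(K-x)^+$ if $\varphi$ is convex on $(a,K]$. The following tests for convexity are of the type studied by Alvarez [1].

**Lemma 4.1.** *Let $I=(0,\infty)$, and let $\mu$ be $C^1$.*

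(a) *The function $\psi$ is convex on every interval on which $\mu\le0$.*

(b) *If $\mu'\le\beta$ on $I$ and $\mu$ is bounded near $0$, then $\psi$ is convex.*

(c) *If, for some $z$, $\mu\ge0$ on $(0,z]$ and $\mu'\le\beta$ on $[z,\infty)$, then $\varphi$ is convex.*

*Proof.* For $u\in\{\psi,\varphi\}$, put
$$\chi=\frac{\beta u-\mu u'}{s}=\frac{\sigma^2u''}{2s}.$$
Part (a) is immediate. Since $(1/s)'=\mu\rho$, we have $\chi'=(\beta-\mu')u'/s$. In (b), $\chi$ is nondecreasing and $\chi\ge-\mu\psi'/s\to0$ at $0$, so $\chi\ge0$. In (c), $\chi$ is positive on $(0,z]$ and nonincreasing afterwards. If it became negative, $\varphi$ would be concave and strictly decreasing on a half-line, which contradicts $\varphi>0$. ∎

## 5. A necessary and sufficient condition for thresholds

Let $p$ be a continuous, nondecreasing, nonconstant function on $I$ with $p/\psi\to0$ at $b$. We call $p$ a *price*, and put $K_0=p(a+)$ and $K_1=p(b-)$. The calls $h=(p-K)^+$ with $K_0<K<K_1$ satisfy (2). Our nondegeneracy condition is the following.

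**(N)** Either $K_0=-\infty$, or $p>K_0$ on $I$ and
$$\liminf_{x\downarrow a}\frac{\mathbb P_x(\tau_c\le t)}{p(x)-K_0}=0\qquad\text{for all }c\in I,\ t>0 .$$

We need two lemmas. The first bounds the reward that can be passed up in a region where the holder waits.

**Lemma 5.1.** *Let $h$ be any reward. If $V_n$ is a multiple of $\psi$ on $(a,c]$, then*
$$h(x)\le V_{n+1}(x)-V_n(x)+V_1(c)\,\mathbb E_x[e^{-\beta\tau_c};\tau_c\le\delta],\qquad x<c. \tag{12}$$

*Proof.* The process $e^{-\beta t}V_n(X_t)$, stopped at $\tau_c$, is a bounded martingale. By the strong Markov property,
$$V_n(x)-P_\delta V_n(x)=\mathbb E_x\big[e^{-\beta\tau_c}\big(V_n(c)-P_{\delta-\tau_c}V_n(c)\big);\ \tau_c\le\delta\big].$$
By excessivity and (4), the difference inside the expectation is at most $V_n(c)-P_\delta V_n(c)\le V_1(c)$. Now use $h\le V_{n+1}-P_\delta V_n$. ∎

When $K_0=0$, let $\overline V$ be the single-stopping value of $p$ itself. It dominates $V_1$ for every strike. For each $\varepsilon>0$, $p$ lies below an excessive function $C_\varepsilon+\varepsilon\psi$. Thus $P_t\overline V\le C_\varepsilon e^{-\beta t}+\varepsilon\psi$, and
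$$\lim_{t\to\infty}\ \sup_{x\le y}P_t\overline V(x)=0,\qquad y\in I. \tag{13}$$

**Lemma 5.2.** *Let $K_0=0$, and suppose that $p(c)/\psi(c)<p(y)/\psi(y)$ for some $c<y$. Then there are $K_*,\delta_*>0$ such that $c\notin\Gamma_n$ for all $0<K\le K_*$, $\delta\ge\delta_*$ and $n\ge1$.*

*Proof.* Choose $\varepsilon,K_*>0$ such that
$$h(c)+\varepsilon\le h(y)\frac{\psi(c)}{\psi(y)}\qquad\text{for all }K\le K_* .$$
By (13), there is $\delta_*$ such that $\omega:=\sup_{x\le y}P_\delta\overline V(x)<\varepsilon(1-e^{-\beta\delta})$ whenever $\delta\ge\delta_*$.

Write $g=g_{n-1}$. By (4), $g-P_\delta g\le P_\delta\overline V$, a bound that does not depend on $n$. For an integer $M$, let $N=\lceil\tau_y/\delta\rceil\wedge M$. Under $\mathbb P_c$ we have $X_{j\delta}<y$ for $j<N$. Hence
$$g(c)-\mathbb E_ce^{-\beta N\delta}g(X_{N\delta})=\mathbb E_c\sum_{j<N}e^{-\beta j\delta}(g-P_\delta g)(X_{j\delta})\le\frac{\omega}{1-e^{-\beta\delta}} .$$
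Because $g$ is excessive, the inequality persists when $N\delta$ is replaced on the left by the earlier time $\tau_y\wedge M\delta$. As $g$ is bounded on $(a,y]$, letting $M\to\infty$ gives $g(c)<g(y)\psi(c)/\psi(y)+\varepsilon$. Therefore
$$h_n(c)<h_n(y)\frac{\psi(c)}{\psi(y)}\le V_n(c). \qquad∎$$

**Theorem 5.1.** *Let $a$ be natural, and let $p$ be a price satisfying (N). For the calls $(p-K)^+$, the following are equivalent.*

(i) *The function $p\circ\psi^{-1}$ is concave on $(0,\infty)$.*

(ii) *For all $K\in(K_0,K_1)$, $\delta>0$ and $n\ge1$, the set $\Gamma_n$ is a half-line $[x_n,b)$.*

(iii) *For all $K\in(K_0,K_1)$, $\delta>0$ and $n\ge1$, the $n$-right problem has a threshold.*

*Proof.* Theorem 4.1 shows that (i) implies (ii), and Proposition 2.1 shows that (ii) implies (iii). Assume (iii).

*Step 1: if $K_0$ is finite, then $(p-K_0)/\psi$ is nonincreasing.* We may take $K_0=0$. If the claim fails, take $c$, $K_*$ and $\delta=\delta_*$ from Lemma 5.2. For $K\le K_*$ and every $n$, the threshold lies above $c$, so (12) holds. By (4) and (13), $V_n(x)/n\to0$, and hence $\liminf_n(V_{n+1}(x)-V_n(x))=0$. Passing to this limit in (12), and then letting $K\downarrow0$, we get
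$$p(x)\le\overline V(c)\,\mathbb P_x(\tau_c\le\delta),\qquad x<c .$$
This contradicts (N).

*Step 2: concavity.* Let $U=p\circ\psi^{-1}$, and let $\overline U$ be its least concave majorant on $(0,\infty)$. Since $U(z)\le C_\varepsilon+\varepsilon z$ for every $\varepsilon>0$, the function $\overline U$ is finite and $\overline U(z)=o(z)$ at infinity. It is nondecreasing because $U$ is. For each $K>K_0$, some line $K+Cz$ dominates $U$. Hence $\overline U(0+)=K_0=U(0+)$.

Suppose that $\{\overline U>U\}$ has a component $(z',z'')$. On it $\overline U(z)=K+Az$ for some constants $K$ and $A\ge0$, and this line dominates $U$ everywhere. In particular, $K\ge K_0$. We have $A>0$, because $U$ is nondecreasing and $U(z'+)=\overline U(z'+)$. Therefore $z''<\infty$, $U(z'')=K+Az''$, and $K<K_1$.

The ratio $(U(z)-K)/z$ is less than $A$ on $(z',z'')$ and equals $A$ at $z''$. By Step 1, $K\ne K_0$. It follows that $z'>0$ and $U(z')=K+Az'$.

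Fix $z\in(z',z'')$, and take $K'\in(K_0,K)$ so close to $K$ that
$$\frac{U(z)-K'}{z}<\frac{U(z'')-K'}{z''}.$$
For $h=(p-K')^+$, the point $\psi^{-1}(z)$ is then outside $\Gamma_1$. The threshold $y$ of the one-right problem therefore satisfies $\psi(y)>z>z'$. On $(a,y]$,
$$\frac{V_1}{\psi}=\frac{h(y)}{\psi(y)}\le A+\frac{K-K'}{\psi(y)}<A+\frac{K-K'}{z'} .$$
The last quantity is the value of $h/\psi$ at $\psi^{-1}(z')$. This contradicts $V_1\ge h$. ∎

**Remark 5.1.** Condition (N) cannot be omitted. For Brownian motion and $p(x)=x^+$, statement (ii) holds by Theorem 4.1, while (i) fails.

When the diffusion is itself the price, (N) follows from a bound on the drift.

**Corollary 5.1.** *Let $I=(0,\infty)$ with $0$ natural. Assume that $\mu(x)\le Cx$ near $0$ for some $C>0$, and that $x/\psi(x)\to0$ at infinity. The calls $(x-K)^+$ have thresholds for all $K>0$, $\delta>0$ and $n\ge1$ if and only if $\psi$ is convex.*

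*Proof.* It suffices to verify (N) for $p(x)=x$. Let $\psi_\lambda$ be the increasing fundamental solution for the discount rate $\lambda$. Until $X$ leaves a neighborhood of $0$, the process $e^{-Ct}X_t$ is a supermartingale. By (1), $\psi_C(x)=O(x)$ at $0$.

Fix $\lambda>C$. By (1), $\psi_\lambda/\psi_C$ is nondecreasing, so it has a finite limit $\ell$ at $0$. Apply l'Hôpital's rule first to $(\psi_\lambda'/s)/(\psi_C'/s)$ and then to $\psi_\lambda/\psi_C$. This gives $\ell=\lambda\ell/C$, so $\ell=0$. Thus
$$\mathbb P_x(\tau_c\le t)\le e^{\lambda t}\frac{\psi_\lambda(x)}{\psi_\lambda(c)}=o(x). \qquad∎$$

## 6. General rewards and short refraction periods

We now drop condition (C). The set $\Gamma_n$ may then have several components. Near a nondegenerate boundary point of $\Gamma_1$, however, its behavior for small $\delta$ is the same in every model.

Let $G$ be a standard normal variable. Starting from $e_0=0$, define
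$$S_n(y)=y^2+\mathbb E\,e_{n-1}(y+G),\qquad d_n=\min S_n=S_n(-a_n),\qquad e_n=(S_n-d_n)1_{[-a_n,\infty)}, \tag{14}$$
and put $c_n=d_1+\dots+d_n$. By induction, $e_n$ is nonnegative and convex with at most quadratic growth. So $S_n$ is strictly convex, and its minimizer $-a_n$ is unique. We have $a_1=c_1=0$, and a Gaussian integration gives
$$a_2=\mathbb E(G-a_2)^+\approx0.276,\qquad c_2=\mathbb P(G>a_2)\approx0.391 .$$

Let $(l,r)$ be a component of $I\setminus\Gamma_1$. We call an endpoint $r\in I$ *simple* if $h$ is $C^2$ near $r$, $(\beta-\mathcal A)h(r)>0$, and $[r,r+\varepsilon]\subseteq\Gamma_1$ for some $\varepsilon>0$. The definition for $l\in I$ is symmetric.

**Theorem 6.1.** *Let $h$ be any reward satisfying (2). Let $(l,r)$ be a component of $I\setminus\Gamma_1$ whose endpoints in $I$ are simple, and let $\tau$ be its exit time. Fix $n$, and let $\delta\downarrow0$.*

(i) *If $r\in I$, there is $\varepsilon>0$ such that, for all small $\delta$,*
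$$\Gamma_n\cap[r-\varepsilon,r+\varepsilon]=[r_n,r+\varepsilon],\qquad r_n=r-a_n\sigma(r)\sqrt\delta+o(\sqrt\delta).$$
*If $l\in I$, the symmetric statement holds with $l_n=l+a_n\sigma(l)\sqrt\delta+o(\sqrt\delta)$.*

(ii) *For every $x\in(l,r)$,*
$$V_n(x)=nV_1(x)-c_n\,\delta\ \mathbb E_x\big[e^{-\beta\tau}(\beta-\mathcal A)h(X_\tau);\ \tau<\infty\big]+o(\delta).$$

*Proof.* Constants $C$ may depend on $n$, but not on $\delta$.

*Step 1: a first estimate.* Let $z\in\{l,r\}\cap I$. Multiplying $h$ by a smooth cutoff and applying Dynkin's formula gives $P_th(z)\ge h(z)-Ct$. Exercising at $\tau,\tau+\delta,\dots,\tau+(n-1)\delta$ therefore shows that
$$0\le nV_1-V_n\le C\delta\quad\text{on }(l,r). \tag{15}$$
Since $g_{n-1}\le(n-1)V_1$, we get $V_n-h_n\ge V_1-h-C\delta$ on $(l,r)$. So each compact subinterval of $(l,r)$ is disjoint from $\Gamma_n$ for small $\delta$.

Fix a point of $(l,r)$. Let $T_n$ be the linear combination of $\psi$ and $\varphi$ that agrees with $V_n$ on the component of $I\setminus\Gamma_n$ containing this point, and let $T_0=0$. By the concavity in Proposition 2.1, $T_n\ge V_n$ on $I$. Evaluating (15) at two points shows that both coefficients of $T_n-nT_1$ are $O(\delta)$. The same is then true of
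$$R_n=T_n-T_1-T_{n-1}.$$

*Step 2: the local shape.* Suppose that $r\in I$. Choose $J=[r-\varepsilon,r+\varepsilon]\subset(l,b)$ such that $h$ is $C^2$ with $(\beta-\mathcal A)h>0$ on $J$, and $[r,r+\varepsilon]\subseteq\Gamma_1$.

No component of $I\setminus\Gamma_n$ has both endpoints in $J$. On such a component, optimality of the exit time, Dynkin's formula for $h$ and excessivity of $g_{n-1}$ would give $V_n\le h_n$. Together with $\Gamma_1\subseteq\Gamma_n$ and Step 1, this shows that $\Gamma_n\cap J=[r_n,r+\varepsilon]$, where $r_n\le r$ and $r_n\to r$.

Put $D_n=T_n-V_n$ and $\Delta_n=T_n-h_n$. Both are nonnegative, and for small $\delta$,
$$\Delta_n(r_n)=0,\qquad D_n=\Delta_n1_{[r_n,r+\varepsilon]}\quad\text{on }J. \tag{16}$$
Let $\kappa=(\beta-\mathcal A)h(r)$. The function $\Delta_1=T_1-h$ attains its minimum value zero at $r$, and $(\mathcal A-\beta)\Delta_1(r)=\kappa$. Hence
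$$\Delta_1(x)\sim\kappa\,(x-r)^2/\sigma(r)^2,\qquad x\to r. \tag{17}$$

*Step 3: rescaling.* Let $\zeta$ be the exit time from $J$, and let $J'=[r-\varepsilon/2,r+\varepsilon/2]$. By the Burkholder–Davis–Gundy inequality,
$$\mathbb E_x\sup_{t\le\delta}|X_{t\wedge\zeta}-x|^4\le C\delta^2,\qquad x\in J',$$
so $\mathbb P_x(\zeta\le\delta)=O(\delta^2)$. Since $0\le P_tV_{n-1}\le V_{n-1}\le nV_1$, the strong Markov property gives
$$g_{n-1}(x)=\mathbb E_xe^{-\beta(\delta\wedge\zeta)}V_{n-1}(X_{\delta\wedge\zeta})+O(\delta^2).$$
The same expectation with $T_{n-1}$ in place of $V_{n-1}$ equals $T_{n-1}(x)$. Consequently, uniformly on $J'$,
$$\Delta_n(x)=\Delta_1(x)+R_n(x)+\mathbb E_xe^{-\beta(\delta\wedge\zeta)}D_{n-1}(X_{\delta\wedge\zeta})+O(\delta^2). \tag{18}$$

Write $x(y)=r+\sigma(r)\sqrt\delta\,y$. We prove by induction that
$$D_n(x)\le C\big((x-r)^2+\delta\big)\ \text{ on }J,\qquad \frac{D_n(x(y))}{\kappa\delta}\to e_n(y)\ \text{ locally uniformly}. \tag{19}$$
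This is trivial for $n=0$. Assume it for $n-1$. The bound for $D_n$ follows on $J'$ from (16)–(18), and on $J\setminus J'$ from the boundedness of $T_n$.

If $y_\delta\to y$, then under $\mathbb P_{x(y_\delta)}$ the variable $(X_{\delta\wedge\zeta}-r)/(\sigma(r)\sqrt\delta)$ converges in law to $y+G$, because $\sigma$ is continuous. Its fourth moments are bounded. Also, $R_n(x(y))-R_n(r)=O(\delta^{3/2})$ for bounded $y$. Thus (17), (18) and the induction hypothesis give
$$\frac{\Delta_n(x(y))-R_n(r)}{\kappa\delta}\to S_n(y)\quad\text{locally uniformly}. \tag{20}$$
At $x=r_n$, (18) gives $\Delta_1(r_n)\le C\delta$. By (17), the number $y_n$ defined by $r_n=x(y_n)$ stays bounded. By (16), it minimizes the left side of (20). Since $S_n$ has a unique minimizer,
$$y_n\to-a_n,\qquad \frac{R_n(r)}{\kappa\delta}\to-d_n. \tag{21}$$
Now (16), (20) and (21) give the limit in (19). The induction is complete, and (21) proves (i) at $r$. The argument at $l$ is symmetric.

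*Step 4: the value.* The functions $(nT_1-T_n)/\delta=-(R_1+\dots+R_n)/\delta$ stay bounded in the span of $\psi$ and $\varphi$. Let $u$ be any limit point. It solves $\mathcal Au=\beta u$, and it is bounded on $(l,r)$ by Step 1. By (21), it equals $c_n(\beta-\mathcal A)h$ at each endpoint that lies in $I$. Optional sampling gives
$$u(x)=c_n\,\mathbb E_x\big[e^{-\beta\tau}(\beta-\mathcal A)h(X_\tau);\ \tau<\infty\big].$$
This identifies the limit and proves (ii). ∎

## 7. Examples

We return to the four models of [7, §6].

**7.1. Brownian motion.** Let $h(x)=x^+$. Here $\psi(x)=e^{x\sqrt{2\beta}}$, so $v$ in (6) is constant and $\widehat X$ is again a Brownian motion. For $x>0$ we have $\gamma(x)=x-x_1$, where $x_1=1/\sqrt{2\beta}$. Problem (8) concerns the discounted sum of a Gaussian random walk, and the thresholds decrease strictly in $n$. For two rights,
$$x_2=x_1-z\sqrt\delta,\qquad\text{where } z=e^{-\beta\delta}\,\mathbb E(G-z)^+ .$$
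As $\delta\downarrow0$ we have $z\to a_2$, in agreement with Theorem 6.1.

**7.2. Geometric Brownian motion.** Let $dX_t=\beta X_t\,dt+\sigma X_t\,dB_t$ and $h(x)=(K-x)^+$. The function $\varphi(x)=x^{-2\beta/\sigma^2}$ is convex, so the reflected form of Theorem 4.1 applies. The companion is $X$ itself, and
$$\gamma(x)=K-\Big(1+\frac{\sigma^2}{2\beta}\Big)x,\qquad x<K .$$
We recover the threshold solution of [8], with thresholds that increase strictly in $n$.

In the two remaining models the price satisfies $p\ge0$ and $\mathcal Ap\le C$ for some $C>0$. Then $p+C/\beta$ is excessive and $\mathbb E_xp(X_t)\le p(x)+Ct$, so
$$P_t\overline V\le e^{-\beta t}(p+Ct+C/\beta). \tag{22}$$
In both models the calls satisfy (2), and $\Gamma_1$ is an upper half-line [7, §§6.3.1 and 6.4.1]. By (4) and Proposition 2.1, $\Gamma_n$ is therefore disconnected whenever the $n$-right problem has no threshold.

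**7.3. Exponential Ornstein–Uhlenbeck prices.** Let $dX_t=k(m-X_t)\,dt+\sigma\,dB_t$ with $k,\sigma>0$, and let $p(x)=e^x$.

**Proposition 7.1.** *Fix any $k,\sigma,\beta,\delta>0$ and $m\in\mathbb R$.*

(a) *For every put $(L-e^x)^+$ with $L>0$, all exercise regions are lower half-lines. For the call $(e^x-L)^+$ with $\ln L\ge m+\sigma^2/(2k)$, all exercise regions are upper half-lines.*

(b) *There are $L_0>0$ and $n_0$ such that, for $0<L\le L_0$ and $n\ge n_0$, the call has no threshold and $\Gamma_n$ is disconnected.*

*Proof.* At the level $z$, the diffusion $e^X$ has drift $z(km+\sigma^2/2-k\ln z)$. Part (a) follows from Lemma 4.1(a) and (c) and Theorem 4.1.

Suppose that (b) fails. Then there are $L_\nu\to0$ and $n_\nu\to\infty$ for which the call has a threshold $y_\nu\ge-\infty$. Let $V$ be the supremum of the values $V_n$ over all $n$ and all $L>0$. By (4) and (22),
$$V\le\sum_{j\ge0}P_{j\delta}\overline V<\infty,\qquad P_{j\delta}V\to0\quad(j\to\infty).$$
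The values are monotone in $n$ and in $L$. So those with strike $L_\nu$ and with $n_\nu-1$, $n_\nu$ or $n_\nu+1$ rights all converge to $V$. In particular, $P_uV\le V$ for $u\ge0$.

If $y_\nu\ge c>-\infty$ along a subsequence, Lemma 5.1 gives $e^x\le\overline V(c)\,\mathbb P_x(\tau_c\le\delta)$ for all $x<c$. But $\tau_c\le\delta$ implies
$$\sup_{t\le\delta}\ \sigma\int_0^te^{ku}\,dB_u\ \ge\ m-x-|c-m|e^{k\delta}.$$
This event has probability $O(e^{-\varepsilon x^2})$ as $x\to-\infty$, for some $\varepsilon>0$, which is a contradiction. Hence $y_\nu\to-\infty$. By dominated convergence, $V=p+P_\delta V$ on $\mathbb R$, and so
$$V=\sum_{j\ge0}P_{j\delta}\,p .$$

We show that this is incompatible with $P_uV\le V$. Put
$$Y(t)=\exp(-\beta t-e^{-kt}),\qquad \Pi(t)=\sum_{j\in\mathbb Z}Y(j\delta-t).$$
The function $\Pi$ is continuous and has period $\delta$. From the Gaussian law of $X_u$,
$$e^{\beta t}(P_up)(m-e^{kt})=Y(u-t)\exp\Big(m+\frac{\sigma^2}{4k}(1-e^{-2ku})\Big).$$
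By dominated convergence, as the integer $M$ tends to infinity,
$$e^{\beta(t+M\delta)}(P_uV)\big(m-e^{k(t+M\delta)}\big)\longrightarrow e^{m+\sigma^2/(4k)}\,\Pi(t-u).$$
Thus $P_uV\le V$ implies $\Pi(t-u)\le\Pi(t)$ for all $t$ and all $u\ge0$. Being monotone and periodic, $\Pi$ is constant. However, with $\omega=2\pi/\delta$,
$$\int_0^\delta\Pi(t)e^{i\omega t}\,dt=\int_{\mathbb R}Y(t)e^{-i\omega t}\,dt=\frac1k\int_0^\infty z^{(\beta+i\omega)/k-1}e^{-z}\,dz .$$
The last integral is a value of Euler's gamma function, which has no zeros. So $\Pi$ is not constant. ∎

**7.4. Logistic prices.** Let $dX_t=\mu X_t(\alpha-X_t)\,dt+\sigma X_t\,dB_t$ on $(0,\infty)$, where $\mu,\alpha,\sigma$ are now positive constants. The boundary $0$ is natural and $+\infty$ is an entrance boundary. Let $\theta$ be the positive root of
$$\tfrac12\sigma^2\theta(\theta-1)+\mu\alpha\theta=\beta .$$
By the formula for $\psi$ in [7, §6.4], $\psi(x)/x^\theta$ has a finite positive limit at $0$. Note that $\theta<1$ exactly when $\mu\alpha>\beta$.

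**Proposition 7.2.** (a) *All puts, and all calls with $K\ge\alpha$, have half-line exercise regions for every $\delta$ and $n$.*

(b) *The calls $(x-K)^+$ have thresholds for all $K>0$, $\delta>0$ and $n\ge1$ if and only if $\mu\alpha\le\beta$.*

(c) *Suppose that $\mu\alpha>\beta$ and $(1-\theta)(\sigma^2+2\mu\alpha-\beta)<\beta$, as is the case when $\mu\alpha$ is slightly larger than $\beta$. For every sufficiently large $\delta$ there is $K(\delta)>0$ such that, for $0<K\le K(\delta)$, the call with two rights has no threshold and $\Gamma_2$ is disconnected.*

*Proof.* Part (a) follows from Lemma 4.1(a) and (c) and Theorem 4.1.

If $\mu\alpha\le\beta$, then $\psi$ is convex by Lemma 4.1(b). If $\mu\alpha>\beta$, then $\psi(0+)=0$ and $\psi(x)/x\to\infty$ at $0$, so $\psi$ is not convex. Corollary 5.1 gives (b).

For (c), choose $c<y$ with $c/\psi(c)<y/\psi(y)$, and take $\delta\ge\delta_*$ as in Lemma 5.2. Suppose that the two-right problem has a threshold for a sequence of strikes tending to zero. For the small strikes in this sequence, $c$ lies outside $\Gamma_1$ and $\Gamma_2$, so $V_1$ and $V_2$ are multiples of $\psi$ on $(0,c]$. By (4) and (22),
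$$V_2(x)-V_1(x)\le\frac{\psi(x)}{\psi(c)}\,P_\delta\overline V(c)\le C(1+\delta)e^{-\beta\delta}x^\theta,\qquad x<c .$$

Put $\lambda=\sigma^2+2\mu\alpha$. Since $\mathcal Ax^2\le\lambda x^2$, we have $\mathbb E_xe^{-\lambda\tau_c}\le(x/c)^2$. Hence
$$\mathbb E_x[e^{-\beta\tau_c};\tau_c\le\delta]\le e^{(\lambda-\beta)\delta}(x/c)^2 .$$
Insert these bounds in (12) with $n=1$, let the strike tend to zero, and divide by $x$. This gives
$$1\le C\Big((1+\delta)e^{-\beta\delta}x^{\theta-1}+e^{(\lambda-\beta)\delta}x\Big),\qquad 0<x<c,$$
with $C$ independent of $\delta$. By hypothesis there is $A$ with $\lambda-\beta<A<\beta/(1-\theta)$. At $x=e^{-A\delta}$ the right-hand side tends to zero as $\delta\to\infty$. The supposition is therefore false for every sufficiently large $\delta$. ∎
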